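# k-Covered Clause Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend covered clause elimination (CCE) to an infinite hierarchy of procedures $k$-CCE, with 1-CCE = CCE. For each fixed $k$, the procedure is confluent and runs in polynomial time, and $(k+1)$-CCE is more effective than $k$-CCE. Already 2-CCE simplifies formulas in which no clause is asymmetric covered, super-blocked, or substitution redundant. On formulas with at most $k$ variables, $k$-CCE returns exactly the union of the minimally unsatisfiable subformulas, which is optimal among monotone procedures. The exponent of its running time must grow linearly in $k$, without any complexity assumption. A second, non-confluent hierarchy extends both asymmetric covered clause elimination and RAT elimination.

## 1 Introduction

Clause elimination simplifies a CNF formula by deleting clauses that do not affect its satisfiability. A good procedure should delete many clauses, run in polynomial time, and allow solutions of the input to be recovered. Ideally it is also *confluent*, meaning that its output does not depend on the order of deletions. Heule, Järvisalo, and Biere [1] proved that CCE is confluent and more effective than blocked clause elimination (BCE). They also introduced a stronger asymmetric variant, ACCE; see [2] for the resulting hierarchy.

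Later work introduced resolution asymmetric tautologies (RAT) [3], super-blocked clauses [4], propagation redundancy (PR) [5], and substitution redundancy (SR) [6]. RAT elimination is not confluent, and no polynomial-time test is known for the other three. Barnett, Cerna, and Biere [7] showed that covered clauses need not be PR.

In this paper we view covered literal addition as a derivation of unit clauses, and we allow derived clauses of up to $k$ literals instead. This gives *explicit* procedures $k$-CCE and *asymmetric* procedures $k$-ACCE. We compare them as follows.

**Definition 1.** *Let $S_1,S_2$ be clause elimination procedures. As in [1], $S_1$ is* at least as effective *as $S_2$ if, on every formula, each output of $S_1$ is contained in each output of $S_2$. It is* more effective *if some such inclusion is also proper. We say that $S_1$* extends *$S_2$ if every deletion step of $S_2$ is a deletion step of $S_1$. It does so* strictly *if $S_1$ also simplifies some formula that $S_2$ leaves unchanged.*

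The second comparison is needed for non-confluent procedures. Given the four binary clauses on $a,b$ and the four on $a,c$, ACCE can output either group. The groups are disjoint and unsatisfiable, so no sound procedure is at least as effective as ACCE in the literal sense.

```
... ==> 3-ACCE ==> 2-ACCE ==> 1-ACCE --> ACCE, RAT elimination
          |          |          |
          v          v          v
... ==> 3-CCE  ==> 2-CCE  ==> 1-CCE = CCE ==> BCE
```

Figure 1: A single arrow means "extends" and a double arrow "strictly extends". The procedures in the lower row are confluent, and each is more effective than its right neighbour. The last arrow in that row is from [1].

Theorems 1–4 establish Fig. 1. The gaps are as large as possible: for every $k$, there is a formula from which $(k+1)$-CCE deletes every clause while even $k$-ACCE deletes none. Theorem 5 identifies the limit of the confluent hierarchy. Theorem 6 shows that, for bounded clause length and bounded variable occurrence, every redundancy test of bounded radius is captured at a fixed level. Theorem 7 shows that level $k+1$ cannot be obtained by combining level $k$ with SR and tests of any fixed radius. It also strengthens the separation in [7] from PR to SR. Theorem 8 gives the time lower bound.

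### 1.1 Earlier Redundancy Properties

Clauses are sets of literals, and formulas are finite sets of non-tautological clauses. We write $\|F\|$ for the bit length of $F$. Two clauses *clash* if one contains the complement of a literal of the other. We write $\Gamma\vdash_0 A$ if $A$ is a tautology or contains a clause of $\Gamma$. We write $\Gamma\vdash_1 A$ if $A$ is a tautology or unit propagation on $\Gamma$, started by falsifying $A$, reaches a conflict.

A clause $C\in F$ is *redundant* if $F$ and $F\setminus\{C\}$ are equisatisfiable. A *redundancy property* is a set of pairs $(F,C)$ with $C$ redundant in $F$. It is *hereditary* if it is preserved by deleting clauses other than $C$. A confluent procedure $S$ is *monotone* if $G\subseteq F$ implies $S(G)\subseteq S(F)$. An *MUS* is a minimally unsatisfiable subformula.

**CCE and ACCE** [1]. For a clause $A\supseteq C$ and $l\in A$, let $\mathrm{RC}(A,l)$ consist of the clauses $D\in F\setminus\{C\}$ such that $\bar l\in D$ and $D\setminus\{\bar l\}$ does not clash with $A$. The clause $A$ is *blocked* [11] if it is a tautology or some $\mathrm{RC}(A,l)$ is empty. Otherwise, *covered literal addition* adds to $A$ the literals other than $\bar l$ that are common to all of $\mathrm{RC}(A,l)$. *Asymmetric literal addition* adds $\bar p$ to $A$ if some $D\in F\setminus\{C\}$ has $p\in D$ and $D\setminus\{p\}\subseteq A$. The clause $C$ is *covered* if the first operation can extend it to a blocked clause, and *asymmetric covered* if the two operations together can. CCE and ACCE delete such clauses until none remains.

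**SR, PR, and RAT.** A substitution $\sigma$ maps variables to literals or constants. We drop the constant 0 from $\sigma(D)$, and call $\sigma(D)$ *valid* if it contains 1 or a complementary pair. A clause $C$ is SR if there is a *witness* $\sigma$ such that, for each $D\in F$, either $\sigma(D)$ is valid or $F\setminus\{C\}\vdash_1 C\cup\sigma(D)$. This is the general form used in [10], and it includes that of [6]. For PR, the witness is a partial assignment satisfying $C$. For RAT, it is the assignment falsifying $C$ with one value flipped [6, Theorem 1.10].

**Local properties.** Let $B_0=\{C\}$, and let $B_r$ consist of $C$ and the clauses of $F$ that share a variable with $B_{r-1}$. For $r\ge1$, a redundancy property is *$r$-local* if membership of $(F,C)$ depends only on $C$ and $B_r$. Being blocked, set-blocked, or super-blocked [4] is 1-local.

Our separations use parity constraints, encoded by one clause for each violating assignment. We need a standard fact about the formulas of Tseitin [12]. On a connected graph, the constraints $\bigoplus_{e\ni v}x_e=b_v$ are solvable exactly when $\sum_v b_v$ is even. In that case, the edges outside a given spanning tree can take arbitrary values.

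## 2 k-Covered Clause Elimination Procedures

Fix $k\ge1$, a formula $F$, and a clause $C\in F$. The idea is to derive clauses $E$ such that every model of $F\setminus\{C\}$ that *falsifies* $E$ can be repaired to a model of $F$.

**Definition 2.** *A* $k$-derivation *starts from $\Gamma=\{(\bar l)\mid l\in C\}$ and uses only variables of $F$. Each step adds to $\Gamma$ a non-tautological clause $E$ with at most $k$ literals, by one of two rules.*

- **Split.** *There is a variable $x$ with $\Gamma\vdash_0E\cup\{x\}$ and $\Gamma\vdash_0E\cup\{\bar x\}$.*
- **Cover.** *There is a clause $K\in\Gamma$ such that every $D\in F\setminus\{C\}$ not clashing with $K$ satisfies*
$$\Gamma\cup\{D\}\vdash_0E\cup(D\setminus K).$$

*In an* asymmetric $k$-derivation, *each of these tests on a clause $A$ is replaced by $\Gamma\cup(F\setminus\{C\})\vdash_1A$. The clause $C$ is* (asymmetric) $k$-covered *w.r.t. $F$ if an (asymmetric) $k$-derivation produces the empty clause.*

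Every $k$-derivation is also an asymmetric one. Within the size bound, Split includes weakening and resolution. In particular, it derives the empty clause from the $2^j$ full clauses on $j\le k$ variables. In Cover, a clause $D$ disjoint from $K$ passes its test automatically.

For an assignment $\tau$, let $\tau[K]$ be the result of making all literals of $K$ false and keeping the other values. Overwriting part of a model is the idea behind PR witnesses [5], and repair in several steps is used for covered clauses in [2, 7]. The next lemma combines the two.

**Lemma 1.** *Let $C$ be asymmetric $k$-covered w.r.t. $F$. Every model of $F\setminus\{C\}$ can be turned into a model of $F$ by steps that each change at most $k$ variables and keep $F\setminus\{C\}$ satisfied. The number of steps is at most the length of the derivation.*

*Proof.* List the clauses of the derivation in order, starting with the initial units. Given a model $\tau$ of $F\setminus\{C\}$, let $E$ be the first listed clause that $\tau$ falsifies. It exists because the empty clause is listed. If $E$ is an initial unit, then $\tau$ satisfies $C$.

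Otherwise $\tau$ satisfies all clauses before $E$, and hence every clause tested when $E$ was added. So $E$ was not added by Split, and it was added by Cover with some earlier $K$. Let $D\in F\setminus\{C\}$. If $D$ clashes with $K$, then $\tau[K]$ satisfies $D$. If not, then $\tau$ satisfies $E\cup(D\setminus K)$ and hence $D\setminus K$, which has no variable of $K$. Again $\tau[K]$ satisfies $D$.

Thus $\tau[K]$ is a model of $F\setminus\{C\}$ whose first falsified clause comes before $E$. Repeat the step. □

The procedure $k$-CCE deletes $k$-covered clauses one at a time until none remains. The procedure $k$-ACCE does the same with asymmetric $k$-covered clauses.

**Lemma 2.** *Both procedures preserve satisfiability. Running them, and turning a model of the output into a model of $F$, takes time $\|F\|^{O(k)}$.*

*Proof.* On $n$ variables there are at most $(2n+1)^k$ candidate clauses, and each test takes time polynomial in $\|F\|$ and $|\Gamma|$. An applicable rule stays applicable as $\Gamma$ grows. Saturating $\Gamma$ therefore decides whether a clause can be deleted. Apply Lemma 1 to the deleted clauses in reverse order. □

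As an example, let $C=(s_1\vee s_2\vee s_3\vee s_4)$, and let eight binary clauses express
$$s_1\to a\wedge b,\qquad s_2\to a\wedge\bar b,\qquad s_3\to\bar a\wedge b,\qquad s_4\to\bar a\wedge\bar b.$$
The clause $C$ is not blocked, and covered literal addition adds nothing to it. However, Cover with $K=(\bar s_1)$ derives $(\bar a\vee\bar b)$. The other three binary clauses on $a,b$ follow in the same way, so $C$ is 2-covered.

### 2.1 Explicit k-Covered Clause Elimination

**Lemma 3.** *Being $k$-covered is hereditary.*

*Proof.* Let $C$ be $k$-covered w.r.t. $F$, and let $C\in G\subseteq F$. The clause $C$ is nonempty, since no rule applies to $\Gamma=\emptyset$. Let $\pi$ delete the literals whose variables do not occur in $G$. We apply $\pi$ to every derived clause and check that the result is a derivation w.r.t. $G$.

A clause $D\in G$ clashes with $K$ exactly when it clashes with $\pi(K)$, and $D\setminus K=D\setminus\pi(K)$. Inclusions survive $\pi$. So does a complementary pair in $E\cup(D\setminus K)$, since it involves a literal of $D$. Hence Cover steps remain valid, and likewise Split steps on variables of $G$.

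In a Split step on another variable, one of the two tested clauses is not a tautology and so contains some $K\in\Gamma$. Then $\pi(K)\subseteq\pi(E)$, and $\pi(E)$ follows by weakening. □

**Theorem 1.** *For every $k\ge1$, $k$-CCE is confluent and monotone. Its output on $F$ is the unique maximal $G\subseteq F$ in which no clause is $k$-covered w.r.t. $G$.*

*Proof.* Let $G\subseteq F$ have no $k$-covered clause. No run on $F$ deletes a clause of $G$, because by Lemma 3 the first one deleted would be $k$-covered w.r.t. $G$. So every output contains every such $G$, and every output is itself such a set. This gives the description and confluence. For $F_1\subseteq F$, taking $G$ to be the output on $F_1$ gives monotonicity. □

**Theorem 2.** *A clause is 1-covered if and only if it is covered. Hence 1-CCE = CCE.*

*Proof.* For $A\supseteq C$, put $\Gamma_A=\{(\bar a)\mid a\in A\}$.

Suppose that $C$ is covered. We derive $\Gamma_A$ for each successive extension $A$ of $C$. Let $p\neq\bar l$ be common to all of $\mathrm{RC}(A,l)$, and apply Cover with $K=(\bar l)$ and $E=(\bar p)$. For $D\in\mathrm{RC}(A,l)$, the tested clause is a tautology. For any other $D$ containing $\bar l$, it contains a unit of $\Gamma_A$. Eventually $A$ is blocked. If it is a tautology, Split gives the empty clause. If $\mathrm{RC}(A,l)=\emptyset$, Cover with $K=(\bar l)$ does.

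Suppose that $C$ is not covered, and let $A$ be a non-blocked fixpoint of covered literal addition. We show that no rule adds to $\Gamma_A$ a new clause $E$ with $|E|\le1$. Split would require $E\in\Gamma_A$ or two complementary units in $\Gamma_A$.

Consider Cover with $K=(\bar l)$, and take any $D$ in the nonempty set $\mathrm{RC}(A,l)$. The clause $E\cup(D\setminus K)$ contains no unit of $\Gamma_A$, and in particular it does not contain $D$. So it is a tautology, which means that $E=(\bar p)$ with $p\in D\setminus\{\bar l\}$. This holds for all such $D$. Hence $p\in A$ and $E\in\Gamma_A$, a contradiction. □

**Lemma 4.** *For every $k\ge1$ there is a nonempty formula $F_k$ that has no asymmetric $k$-covered clause, but from which $(k+1)$-CCE deletes every clause.*

*Proof.* Take the wheel with rim cycle $1,\dots,4k+1$ and a hub $h$ joined to every rim vertex by a spoke. Put
$$W_1=\{h,1,\dots,2k\},\qquad W_2=\{2k+1,\dots,4k+1\}.$$
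Both sets have size $2k+1$. Let $F_k$ encode the constraints
$$z_j\oplus\bigoplus_{e\ni v}x_e=0\qquad(j\in\{1,2\},\ v\in W_j).$$

*No clause is asymmetric $k$-covered.* Let $C$ be a clause at $v\in W_j$, and assign its variables so as to falsify it. The wheel without $v$ is connected, and $z_{3-j}$ occurs in an odd number of the remaining constraints. These constraints are therefore solvable for a suitable value of $z_{3-j}$. So some model of $F_k\setminus\{C\}$ falsifies $C$.

If $C$ were asymmetric $k$-covered, some step in Lemma 1 would flip at most $k$ variables and change the parity at $v$ only. The left-hand sides sum to $z_1\oplus z_2$, so exactly one $z_i$ flips. Every vertex of $W_i\setminus\{v\}$ must then meet a flipped edge, which takes at least $k$ edges. This makes at least $k+1$ flips, a contradiction.

*Every clause $C$ at the hub is $(k+1)$-covered.* Let $\alpha$ be the assignment to $z_1$ and the spokes that falsifies $C$. For a clause $D$, let $\delta$ denote its falsifying assignment. If $\delta$ differs from $\alpha$ on a variable of $C$ outside $K$, then $D\setminus K$ contains an initial unit and $D$ passes its Cover test. We disregard such clauses below.

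Consider the matching $\{1,2\},\dots,\{2k-1,2k\}$. For a rim vertex $u\le 2k$, let $e_u$ be its matching edge and $f_u$ its other rim edge.

First, let $\gamma$ be an assignment to $e_u,f_u$ that, together with $\alpha$, violates the constraint at $u$. We derive the binary clause $E$ falsified by $\gamma$, using Cover with the initial unit $K$ on the spoke $hu$. A remaining clause $D\supseteq K$ has $\delta$ differing from $\alpha$ exactly on that spoke. It cannot be a hub clause, because $\delta$ would then satisfy the hub constraint. So it is a clause at $u$. By parity, $\delta$ differs from $\gamma$ on $e_u$ or $f_u$, and the tested clause is a tautology.

Second, let $\beta$ be any assignment to the $k$ matching edges, and let $E$ be the full clause that it falsifies. Let $K$ be the clause falsified by the complement of $\beta$ together with $z_1=1-\alpha(z_1)$. It has $k+1$ literals and contains an initial unit, so it is derivable. Apply Cover with $K$. A remaining clause $D$ that meets $K$ without clashing lies at a vertex of $W_1$. Its assignment $\delta$ agrees with $\alpha$ on the spokes, and it differs from $\alpha$ on $z_1$ and from $\beta$ on its matching edge, if it has one. As before, $D$ cannot be a hub clause. So it lies at a rim vertex $u\le2k$. Flipping both $z_1$ and $e_u$ in $\delta$ gives another violation of the constraint at $u$, now consistent with $\alpha$ and $\beta$. Hence $E\cup(D\setminus K)$ contains one of the binary clauses derived above.

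We have now derived all $2^k$ full clauses on the matching edges, and Split gives the empty clause.

By Lemma 3, the hub clauses can all be deleted in turn. Each remaining clause is then blocked on its spoke literal, since two clauses of one parity constraint never clash on exactly one variable. By Theorems 1 and 2, the output is empty. □

**Theorem 3.** *For every $k\ge1$, $(k+1)$-CCE is more effective than $k$-CCE.*

*Proof.* The output of $(k+1)$-CCE has no $k$-covered clause, so by Theorem 1 it is contained in the output of $k$-CCE. The inclusion is proper on $F_k$. □

### 2.2 Asymmetric k-Covered Clause Elimination

**Lemma 5.** *(i) Every asymmetric covered clause is asymmetric 1-covered. (ii) If $C$ is PR with a witness that falsifies at most $k$ literals outside $C$, then $C$ is asymmetric $k$-covered. In particular, every RAT clause is asymmetric 1-covered.*

*Proof.* (i) Follow the first half of the proof of Theorem 2. When asymmetric literal addition adds $\bar p$ to $A$, we have $\Gamma_A\cup(F\setminus\{C\})\vdash_1(p)$. So Split derives the required unit $(p)$.

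(ii) Let $\omega$ be the witness, and let $K$ consist of the literals outside $C$ that $\omega$ falsifies. Since $\omega$ satisfies $C$, the clause $K$ contains an initial unit and is derivable. Apply Cover with $K$ and $E=\emptyset$, and let $D$ not clash with $K$.

If $\omega$ satisfies some $p\in D$, then $\bar p\in C$, so $D\setminus K$ contains the initial unit $(p)$. Otherwise $\omega(D)\subseteq D\setminus K$. The initial units falsify $C$, so the PR condition supplies the required conflict. For RAT we have $|K|=1$. □

**Theorem 4.** *1-ACCE extends both ACCE and RAT elimination. For every $k\ge1$, $(k+1)$-ACCE strictly extends $k$-ACCE, and $k$-ACCE is more effective than $k$-CCE.*

*Proof.* The first claim is Lemma 5, and the second follows from Lemma 4. An output of $k$-ACCE has no $k$-covered clause, so it is contained in the output of $k$-CCE. On the eight-clause formula after Definition 1, $k$-ACCE deletes clauses. By Theorem 1, $k$-CCE deletes none, since both groups are minimally unsatisfiable. □

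### 2.3 The Limit of the Hierarchy

A *repair of $\tau$ on $Y$* is an assignment that differs from $\tau$ only on the variables in $Y$, satisfies $C$, and satisfies every clause of $F$ that $\tau$ satisfies.

**Lemma 6.** *Let $Y\subseteq Z\subseteq\mathrm{var}(F)$ with $|Z|\le k$. Assume that $Z$ contains the variables of $C$ and of every clause with a variable in $Y$. If $\tau$ has a repair on $Y$, then the full clause $E_\tau$ on $Z$ falsified by $\tau$ has a $k$-derivation.*

*Proof.* Let $\tau'$ be the repair. The clause $K=E_{\tau'}$ contains an initial unit and is derivable. Let $D$ not clash with $K$. If $D$ has no variable in $Y$, then $D\cap K\subseteq E_\tau$. Otherwise $D\subseteq K$. Then $\tau'$ falsifies $D$, hence so does $\tau$, and $D\subseteq E_\tau$. In both cases $D\subseteq E_\tau\cup(D\setminus K)$, so Cover applies. □

Belov, Morgado, and Marques-Silva proved that the output of every monotone procedure contains all MUSes of its input [8, Proposition 1]. The hierarchy attains this bound.

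**Theorem 5.** *If $F$ has at most $k$ variables, then the output of $k$-CCE is the union of the MUSes of $F$.*

*Proof.* The output contains this union by monotonicity. Let $C$ lie in no MUS, and let $\tau$ be any assignment. The clauses satisfied by $\tau$, together with $C$, form a satisfiable set, because an MUS within this set would contain $C$. So $\tau$ has a repair on $Y=Z=\mathrm{var}(F)$. Lemma 6 derives every full clause on $Z$, and Split gives the empty clause. By Lemma 3, $C$ is not in the output. □

The next lemma adapts an argument of Kiesl et al. [4, Lemma 3.5].

**Lemma 7.** *Let $(F,C)$ belong to an $r$-local redundancy property $P$. If $P$ is hereditary or $\tau$ satisfies $B_r\setminus\{C\}$, then $\tau$ has a repair on $Y=\mathrm{var}(B_{r-1})$.*

*Proof.* Add to $B_r$ the unit clauses that fix the variables in $\mathrm{var}(B_r)\setminus Y$ to their values under $\tau$. The resulting formula has the same set $B_r$ around $C$, so $P$ still holds. Delete the clauses other than $C$ that $\tau$ falsifies. Either there are none or $P$ is hereditary, so $C$ remains redundant. The remaining formula is therefore satisfiable. Extend one of its models by the values of $\tau$. This is a repair, because clauses outside $B_r$ have no variable in $Y$. □

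**Theorem 6.** *Let $(F,C)$ belong to an $r$-local redundancy property $P$, and let $B_r$ have at most $k$ variables. Then $C$ is asymmetric $k$-covered. If $P$ is hereditary, then $C$ is $k$-covered.*

*Proof.* Take $Y=\mathrm{var}(B_{r-1})$ and $Z=\mathrm{var}(B_r)$. If $P$ is hereditary, Lemmas 6 and 7 derive every $E_\tau$. In general, they derive $E_\tau$ whenever $\tau$ satisfies $B_r\setminus\{C\}$. Every other $E_\tau$ contains a clause of $F\setminus\{C\}$ and follows by asymmetric Split. In both cases Split then gives the empty clause. □

If clauses have at most $w$ literals and each variable occurs at most $c$ times, then $k=w(wc)^r$ suffices, whatever the size of $F$.

### 2.4 Separation from Substitution and Local Redundancy

**Theorem 7.** *For all $k\ge0$ and $r\ge1$ there are a formula $F$ and a clause $C\in F$ such that*

1. *$C$ is $(k+1)$-covered and is the only redundant clause of $F$;*
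2. *$C$ is not SR;*
3. *$(F,C)$ belongs to no $r$-local redundancy property;*
4. *if $k\ge1$, then $C$ is not asymmetric $k$-covered.*

*Proof.* For $k\ge1$, let $T_1,\dots,T_m$ be the $2^{k+1}$ sets that contain exactly one literal on each of $y_1,\dots,y_{k+1}$. For $k=0$, use the three sets $\{y_1\}$, $\{\bar y_1,y_2\}$, $\{\bar y_1,\bar y_2\}$.

Fix an even $d>m+k+3$. Let $\Lambda$ be a large connected simple $d$-regular graph with girth greater than $k$ and no cut vertex. Such graphs exist because the free group of rank $d/2$ is residually finite, so its finite quotients give Cayley graphs of arbitrarily large girth. These graphs are vertex-transitive and hence have no cut vertex.

Let $M$ encode Tseitin constraints on $\Lambda$ with $\sum_vb_v$ odd, and let $X$ be its set of edge variables. Deleting any vertex leaves $\Lambda$ connected, so $M$ is minimally unsatisfiable. Fix a clause $D_0$ at a vertex $v_0$. Choose the $y_j$ among the edges of $\Lambda-v_0$ outside a spanning tree of that graph. Then every assignment to the $y_j$ extends to a model of $M\setminus\{D_0\}$.

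For a large $L$, introduce *auxiliary* variables $s_{i,0},\dots,s_{i,L}$ and $t_{i,p}$, for $i\le m$ and $p\in T_i$. Let $R$ be the set of binary clauses expressing the implications
$$t_{i,p}\to s_{i,0}\to s_{i,1}\to\dots\to s_{i,L}\to p\to\bar t_{i,p}.\tag{1}$$
Put $C=\bigvee_i s_{i,0}$ and
$$F=\{C\}\cup R\cup(M\setminus\{D_0\})\cup\Big\{D_0\vee\bigvee_{i,p}t_{i,p}\Big\}.$$
Let $\tau_0$ set all variables outside $X$ to false. It falsifies $C$, satisfies $R$, and reduces $F\setminus\{C\}$ to $M$.

*Claim 1.* Cover steps along each chain derive $(\bar s_{i,L})$. For $k\ge1$, Cover with this unit derives $\bigvee_{p\in T_i}\bar p$, and Split gives the empty clause. For $k=0$, Cover with the three units derives $(\bar y_1)$, then $(\bar y_2)$, and then the empty clause.

Next we show that $F\setminus\{C\}$ is minimally unsatisfiable. It is unsatisfiable because $R$ forces every $t_{i,p}$ to be false. If a clause coming from $M$ is removed, then $\tau_0$ extends to a model. If a clause of $R$ is removed, choose a path (1) that contains it. Among $t_{i,p},s_{i,0},\dots,s_{i,L},p$, make the literals before the missing implication true and those after it false. Make the other literals of $T_i$ true and the other auxiliary variables false. Extending to a model of $M\setminus\{D_0\}$ satisfies all remaining clauses.

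For $D\ne C$, Lemma 3 shows that $C$ is redundant in $F\setminus\{D\}$. So $F\setminus\{D\}$ is satisfiable, and $D$ is not redundant in $F$.

*Claim 2.* We first show:

$(*)$ If $A$ is a non-tautological clause on $X$ with $|A|\le d$ and $M\vdash_1A$, then $A\in M$.

A propagation or conflict requires a vertex $v$ with at least $d-1$ assigned edges. So at most one variable of $A$ is not an edge at $v$. Even after all edges at $v$ are assigned, every other vertex has at most $2\le d-2$ assigned edges. The conflict must therefore occur at $v$. If one edge at $v$ were initially unassigned, propagation would satisfy the constraint there. Hence $A$ is a clause at $v$, which proves $(*)$.

Suppose that $C$ has an SR witness. Apply $\tau_0$ to its values, obtaining a substitution $\sigma$ whose values are constants or literals on $X$. Unit propagation refutations survive restrictions [6, Fact 1.3]. So for every $D\in F$, either $\sigma(D)$ is valid or $M\vdash_1\sigma(D)$.

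The clauses of $R\cup\{C\}$ have fewer than $d$ literals, so by $(*)$ their images are valid. Since $R$ implies $\bar t_{i,p}$, we get $\sigma(t_{i,p})=0$. By $(*)$ again, the non-valid images of the clauses of $M$ form a subset of $M$. This subset is unsatisfiable, so it equals $M$. Every variable of $X$ thus occurs in $\sigma(X)$, which means that $\sigma$ maps $X$ to literals on pairwise distinct variables.

By (1), $\sigma(s_{i,0})$ implies $\sigma(p)$ for each $p\in T_i$. Hence $\sigma(s_{i,0})$ is never 1, and it is 0 whenever $|T_i|\ge2$. At most one $T_i$ is a singleton, so $\sigma(C)$ is not valid. This is a contradiction.

*Claim 3.* Clause lengths and numbers of variable occurrences are bounded independently of $\Lambda$ and $L$, and hence so is the size of $B_r$. Choose them so large that $L\ge|\mathrm{var}(B_r)|$ and some clause coming from $M$ lies outside $B_r$. Then $\tau_0$ extends to a model $\tau$ of $R\cup(B_r\setminus\{C\})$. A repair of $\tau$ satisfies $C$ and $R$, so it changes all $L+1$ variables of some chain. Lemma 7 now gives the claim.

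*Claim 4.* We show by induction that every derived clause contains a negated auxiliary variable. This holds for the initial units. Assume that it holds for $\Gamma$, so that $\tau_0$ satisfies $\Gamma$.

Call a partial assignment $\rho$ on $X$ *safe* if, at each vertex, it either leaves at least two edges unassigned, or assigns all edges and satisfies the constraint. Every assignment to at most $k+1$ edges is safe. For safe $\rho$, each clause of $\Gamma\cup(F\setminus\{C\})$ is satisfied by $\tau_0\cup\rho$ or has two unassigned literals. Hence no clause falsified by $\tau_0\cup\rho$ passes an asymmetric test.

Let $E$ be a candidate clause with no negated auxiliary variable. Let $\rho$ falsify exactly its literals on $X$. Then $|\rho|\le k$, and $\tau_0\cup\rho$ falsifies $E$. Split fails, because assigning at most one more edge falsifies one of the two tested clauses. Now consider Cover with $K\in\Gamma$.

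Suppose first that, for some total $\tau\supseteq\tau_0\cup\rho$, the assignment $\tau[K]$ falsifies a clause $D\in R$. Then $D$ does not clash with $K$, and $\tau$ falsifies $E\cup(D\setminus K)$. This clause has at most $k+1$ variables in $X$, so it fails its test.

Otherwise $\tau[K]$ satisfies $R$ for all such $\tau$. Then $K$ contains no $\bar t_{i,p}$, so it contains some $\bar s_{i,j}$. Hence every such $\tau[K]$ makes all of $T_i$ true. Each of $y_1,\dots,y_{k+1}$ must therefore occur in $E$ or in $K$. Since $|E|\le k$, the clause $K\setminus E$ has a literal on $X$.

The edges in $K\setminus E$ thus form a nonempty forest, because there are at most $k$ of them. Let $v$ be a leaf, and let $p\in K\setminus E$ be the literal on its edge. Extend $\rho$ to an assignment $\rho'$ that assigns all edges at $v$, makes $p$ true, and satisfies the constraint at $v$. This is possible because $p\notin E$ and $d>k+1$. Every other vertex has at most $k+1$ assigned edges, so $\rho'$ is safe.

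Flipping $p$ in $\rho'$ falsifies a clause of $M$ at $v$. Let $D$ be the corresponding clause of $F$. All literals of $K$ on edges at $v$ are false after the flip, and $K$ contains no negated $t$-variable. So $D$ does not clash with $K$. Since $p\in K$, the assignment $\tau_0\cup\rho'$ falsifies $E\cup(D\setminus K)$, and Cover fails. □

For $k=0$, the theorem gives a covered clause that is not SR. For $k=1$, it gives a formula that 2-CCE reduces to an MUS, although none of its clauses is asymmetric covered, super-blocked, RAT, PR, or SR.

### 2.5 The Cost of k-Covered Clause Elimination

We use the existential $(k+1)$-pebble game of Kolaitis and Vardi on two directed graphs with vertex sets $U$ and $V$. *Duplicator wins* if there is a nonempty family $\mathcal H$ of partial homomorphisms from the first graph to the second with two properties. It is closed under subsets, and for all $h\in\mathcal H$ with $|h|\le k$ and all $u\in U$, there is $v\in V$ with $h\cup\{(u,v)\}\in\mathcal H$.

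Berkholz [9, Theorem 1 and Sect. 1.2] proved the following. For fixed $k\ge14$ and $\varepsilon>0$, no deterministic multi-tape Turing machine decides this game on directed graphs of total size $\nu$ in time $O(\nu^{(k-1)/12-\varepsilon})$.

Assume $k\ge2$, $|U|\ge2$, and $V\neq\emptyset$. Take variables $x_{u,v,j}$ for $u\in U$, $v\in V$, and $0\le j\le k$. Let $H$ contain the clause $Q_u=\bigvee_{v,j}x_{u,v,j}$ for each $u$. Let it also contain $(\bar x_{u,v,j}\vee\bar x_{u',v',j'})$ whenever $\{(u,v),(u',v')\}$ is not a partial homomorphism. With new variables $s_Q$, put $C=\bigvee_{Q\in H}s_Q$ and
$$F_H=\{C\}\cup\{(s_Q),\,(\bar s_Q\vee\bar p)\mid p\in Q\in H\}\cup\{(x),(\bar x)\mid x\in\mathrm{var}(H)\}.$$

**Lemma 8.** *The output of $k$-CCE on $F_H$ contains $C$ if and only if Duplicator wins.*

*Proof.* Every other clause lies in an MUS of the form $\{(x),(\bar x)\}$ or $\{(s_Q),(\bar s_Q\vee\bar p),(p)\}$, so it is never deleted. Thus $C$ stays exactly when it is not $k$-covered w.r.t. $F_H$. For a clause $A$, let $h(A)$ be the set of pairs $(u,v)$ such that $A$ contains some $\bar x_{u,v,j}$.

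Suppose that $C$ is not $k$-covered, and let $\Gamma$ be the set of all derivable clauses. Each negative clause $Q\in H$ is in $\Gamma$, by Cover with $(\bar s_Q)$. Let $\mathcal H$ consist of the sets $h(A)$, where $A$ is a clause of at most $k+1$ negated $x$-variables with $\Gamma\not\vdash_0A$. This family contains $\emptyset$, is closed under subsets, and consists of partial homomorphisms.

A member with at most $k$ pairs has the form $h(A)$ for such a clause with $|A|\le k$. Cover with $(\bar s_{Q_u})$ does not derive $A$, so $\Gamma\not\vdash_0A\cup\{\bar x_{u,v,j}\}$ for some $v,j$. This is the required extension, and Duplicator wins.

Conversely, let $\mathcal H$ be a winning family. Call a clause $A$ *good* if it is not a tautology, contains no $\bar s_Q$, and has $h(A)\in\mathcal H$. The empty clause is good, subsets of good clauses are good, and the initial units are not good. Suppose that $E$ is the first good clause derived. At that moment, $\Gamma\not\vdash_0A$ for every good $A$.

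Split on a variable $y$ is impossible: either one tested clause is $E$ itself, or $E\cup\{y\}$ is good. So Cover was used with some $K$. For each literal $p\in K$ on an $x$-variable, the test for $D=(p)$ forces $p\in E$. Hence $h(K)\subseteq h(E)$. Since $K$ is not good, it contains some $\bar s_Q$.

We now find $p\in Q\setminus E$ such that $E\cup\{\bar p\}$ is good. If $Q$ is negative, then $Q\not\subseteq E$, and any $p\in Q\setminus E$ works. If $Q=Q_u$, choose $v$ with $h(E)\cup\{(u,v)\}\in\mathcal H$, and let $p$ be one of the $k+1$ literals $x_{u,v,j}$ that is not in $E$.

Since $p\notin E$, also $p\notin K$. So $D=(\bar s_Q\vee\bar p)$ does not clash with $K$. The clause $E\cup(D\setminus K)$ is good while $D$ is not, so the test for $D$ fails. Hence no good clause is derived, and $C$ is not $k$-covered. □

**Theorem 8.** *For every fixed $k\ge75$, no deterministic multi-tape Turing machine computes the output of $k$-CCE in time $O(\|F\|^{k/50})$.*

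*Proof.* For fixed $k$, the formula $F_H$ has length $O(\nu^4\log\nu)$ and can be written in time $O(\nu^6)$. By Lemma 8, such a machine would decide the game in time $O(\nu^6+(\nu^4\log\nu)^{k/50})$. For $k\ge75$ we have $6\le4k/50<(k-1)/12$, which contradicts Berkholz's theorem. □

## 3 Discussion and Conclusions

CCE is the first level of a strict hierarchy of confluent procedures. Each fixed level runs, and reconstructs solutions, in polynomial time. The hierarchy converges to the smallest output that a monotone procedure can have. By Lemma 2 and Theorem 8, the optimal time exponent of level $k$ is $\Theta(k)$; we have not tried to optimize the constants. Since each level is monotone, it also preserves all MUSes, which is the condition used in [8] for MaxSAT preprocessing.

No fixed level contains all of PR. Every clause of the satisfiable formula $F_k$ is PR, with a model as witness, but none is asymmetric $k$-covered. Together with Theorem 7, this makes each level incomparable with PR and with SR. These separations concern clause deletion, and they do not cover proofs that also add clauses.

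The results are theoretical, and the separating formulas grow at least exponentially with $k$. Whether 2-CCE, or a restriction of it, pays off on application benchmarks remains to be tested.
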